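# On the Equivalence of Stability and Concentration of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stability is known to imply concentration of measure. We prove converses. A function of $n$ independent variables concentrates under every product measure if and only if the effect of changing one point is small after averaging over the other points. The two scales agree up to a factor $\sqrt{\log n}$, which cannot be removed. It follows that a function which, under every product measure, is more likely than not to fall in some interval of length $\epsilon$ has Gaussian tails at scale $\epsilon\sqrt{\log n}$. For i.i.d. samples, a bounded statistic concentrates exponentially under every distribution if and only if it can be approximated, outside exponentially small sets, by functions satisfying McDiarmid's condition. Superpolynomial confidence is the exact threshold at which concentration guarantees a uniformly stable approximation.

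## 1 Introduction

Rakhlin, Mukherjee and Poggio [16], continuing [14], derived generalization from three conditions. CV-pseudostability brings the means of the empirical and expected errors together, and two error stability conditions make the errors concentrate. In their Section 4 they asked how much of this stability is necessary. Later work gave weaker sufficient conditions for concentration [1, 3, 4] and optimal generalization bounds under uniform stability [15]. The necessity results we know concern empirical risk minimization [14], or the existence of some stable learner at a larger sample size [17]. Here we ask the question for an arbitrary function of the sample.

Under a single distribution, a concentrated function is simply close to a constant. McDiarmid's inequality, however, holds under all distributions at once, and this kind of concentration does force stability. We treat both meanings of "all distributions".

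For *independent* data we identify the stability condition that corresponds to concentration (Theorems 2.2 and 3.1). As in the pseudostability of [14, 16], the change is averaged before its size is measured. One consequence is that every distribution-free variance bound, however it was proved, is a Gaussian tail bound up to a factor $\sqrt{\log n}$. We determine the exact loss for every moment (Theorem 4.1).

For *identically distributed* data we show that a concentrated statistic can be repaired, on the same sample, into one with bounded differences (Theorem 5.1). This gives a converse to McDiarmid's inequality (Corollary 5.1). We also show that the stability obtained is optimal (Theorem 6.1). Section 7 returns to learning algorithms.

Throughout, real functions are bounded and measurable, $C$ and $c$ are positive absolute constants, and $H_n=1+\frac12+\dots+\frac1n$. The sample $S^{i,z}$ is $S$ with its $i$-th point replaced by $z$.

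## 2 McDiarmid's Inequality with Averaged Differences

Let $X$ be a real function on $\Omega=\Omega_1\times\dots\times\Omega_n$. It is *uniformly difference-bounded by $\beta$* if $|X(S)-X(S^{i,z})|\le\beta$ for all $S,i,z$.

**Theorem 2.1 (McDiarmid, [13])** *If $X$ is uniformly difference-bounded by $\beta$, then under every product measure*
$$\mathbb P(X-\mathbb EX\ge t)\le\exp\left(\frac{-2t^2}{n\beta^2}\right),\qquad t>0.$$

Given $\omega,\omega'\in\Omega$, draw $S$ by choosing each coordinate from $\omega$ or $\omega'$ with an independent fair coin. We call the law $Q$ of $S$ a *cube*. Coordinate $i$ is *free* if $\omega_i\ne\omega_i'$. Conditioning a cube on one coordinate gives another cube. Put
$$\Delta_i(Q)=\mathbb E_{S\sim Q}\left[X(S^{i,\omega_i})-X(S^{i,\omega_i'})\right].$$

**Definition 2.1** *Let $\Lambda(X)=\sup_Q\left(\sum_i\Delta_i(Q)^2\right)^{1/2}$, the supremum being over cubes. We call $X$ $\beta$-pseudostable if $\Lambda(X)^2\le n\beta^2$.*

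A function that is uniformly difference-bounded by $\beta$ is $\beta$-pseudostable. A standard symmetrization reduces product measures to cubes.

**Lemma 2.1** *For every product measure and every convex $\Phi$,*
$$\mathbb E\,\Phi(X-\mathbb EX)\le\sup_Q\max_{\pm}\ \mathbb E_Q\,\Phi\big(\pm2(X-\mathbb E_QX)\big).$$

PROOF: Draw $\omega,\omega'$ independently from the product measure, and exchange each pair $\omega_i,\omega_i'$ with probability $1/2$ to obtain $S,S'$. These are again two independent samples, so the left side is at most $\mathbb E\Phi(X(S)-X(S'))$ by Jensen's inequality. Given $\omega,\omega'$, both $S$ and $S'$ have the same cube $Q$ as their law. Apply $\Phi(a-b)\le\frac12\Phi(2a)+\frac12\Phi(-2b)$ with $a=X(S)-\mathbb E_QX$ and $b=X(S')-\mathbb E_QX$. ∎

**Theorem 2.2** *Let $\Lambda=\Lambda(X)$. Under every product measure, for $t>0$ and $2\le p\le n$,*
$$\mathbb P(X-\mathbb EX\ge t)\le\exp\left(\frac{-t^2}{2\Lambda^2H_n}\right),\qquad \operatorname{Var}X\le\Lambda^2H_n,\tag{1}$$
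$$\|X-\mathbb EX\|_p\le C\Lambda\sqrt{p\log(en/p)}.\tag{2}$$

PROOF: Let $Q_m$ be a cube with $m$ free coordinates. We reveal a sample from it in an adaptive order. When the current conditional law $Q_j$ has $j$ free coordinates, reveal the free coordinate $i$ with the smallest $|\Delta_i(Q_j)|$, and call the new conditional law $Q_{j-1}$. Since $Q_j$ is a cube,
$$|\Delta_i(Q_j)|\le\Lambda/\sqrt j.$$
Let $M_j=\mathbb E_{Q_j}X$, so that $M_0=X$. Given the past, $M_{j-1}-M_j=\pm\Delta_i(Q_j)/2$ with a fair sign. Using $\cosh x\le e^{x^2/2}$ at each step, we get for $0\le r\le m$ and real $\lambda$
$$\mathbb E\,e^{\lambda(M_r-M_m)}\le\exp\left(\lambda^2\Lambda^2(H_m-H_r)/8\right).\tag{3}$$
The case $r=0$ and Lemma 2.1 give $\mathbb Ee^{\lambda(X-\mathbb EX)}\le\exp(\lambda^2\Lambda^2H_n/2)$ under every product measure. This implies (1).

For (2), take $r=\min\{m,\lceil p\rceil\}$. Then $H_m-H_r\le\log(n/p)$, and (3) gives $\|M_r-M_m\|_p\le C\Lambda\sqrt{p\log(n/p)}$. The remaining steps satisfy
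$$|M_0-M_r|\le\frac\Lambda2\sum_{j\le r}j^{-1/2}\le\Lambda\sqrt r.$$
Add the two bounds and apply Lemma 2.1 with $\Phi(x)=|x|^p$. ∎

The classical martingale method [13] also uses averaged differences, but it takes the worst case of each one before summing the squares. In Definition 2.1 the supremum is outside the sum, which is what will make the condition necessary. Adaptive orders of exposure were used in [2], and the first-order Fourier weight of random subcubes was used for isoperimetry in [5].

**Example** Split $n$ signs into $q\le\sqrt n$ blocks, and let $X$ be the average of the $q$ block products. At every point, every coordinate changes $X$ by $2/q$. The squared differences therefore sum to at least $4$, and bounds in terms of this sum say nothing. In a cube, however, $\Delta_i=0$ unless $i$ is the only free coordinate of its block. Hence $\Lambda(X)=2/\sqrt q$, which is the true scale of the fluctuations.

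## 3 From Concentration to Stability

We start from a very weak notion of concentration.

**Definition 3.1** *The width $w(X)$ is the infimum of the $\epsilon>0$ such that, under every cube, $X$ falls in some closed interval of length $\epsilon$ with probability greater than $1/2$. The interval may depend on the cube. We write $\sigma(X)^2$ for the supremum of $\operatorname{Var}X$ over all product measures.*

The strict inequality is essential. The majority function, which is the example of non-concentration in [16], takes one of its two values with probability at least $1/2$ under every measure. On the other hand, no margin above $1/2$ is needed. The next proposition is a dimension-free analogue for cubes of Strömberg's version [19] of the John–Nirenberg inequality [9].

**Proposition 3.1** *If $\epsilon>w(X)$, then for every cube $Q$ there is a number $a_0$ with $Q(|X-a_0|\ge3j\epsilon)\le2^{-j}$ for all integers $j\ge0$.*

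PROOF: For each cube choose $a(Q)$ with $Q(|X-a(Q)|\le\epsilon/2)>1/2$. For a point mass, choose the value of $X$ itself. Cubes with one free coordinate show that $X$ is uniformly difference-bounded by $\epsilon$.

Let $Q'$ be obtained from $Q$ by fixing coordinate $i$ at $z$. If $S\sim Q$ then $S^{i,z}\sim Q'$. The events $|X(S)-a(Q)|\le\epsilon/2$ and $|X(S^{i,z})-a(Q')|\le\epsilon/2$ each have probability above $1/2$, so they intersect. Therefore $|a(Q)-a(Q')|\le2\epsilon$.

Now reveal $S\sim Q$ in the natural order, and let $a_k$ be the number attached to the conditional law after $k$ steps. Then $a_n=X$ and $|a_k-a_{k-1}|\le2\epsilon$. Fix $j$, and let $\tau$ be the first $k$ with $|a_k-a_0|\ge3j\epsilon$. If $\tau\le n$, then $3j\epsilon\le|a_\tau-a_0|<(3j+2)\epsilon$. So, given the history up to $\tau$, with probability above $1/2$,
$$(3j-\tfrac12)\epsilon\le|X-a_0|<(3j+\tfrac52)\epsilon.$$
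Put $u_j=Q(|X-a_0|\ge(3j-\frac12)\epsilon)$. The event defining $u_{j+1}$ implies $\tau\le n$ and is disjoint from the event just displayed. Hence
$$u_{j+1}\le\tfrac12Q(\tau\le n)\le u_j-u_{j+1}.$$
Thus $u_{j+1}\le u_j/2$, and $u_j\le2^{-j}$. ∎

**Theorem 3.1** *For every function $X$ of $n$ variables,*
$$\tfrac13w(X)\le\sigma(X)\le Cw(X),\qquad\tfrac12\Lambda(X)\le\sigma(X)\le\sqrt{H_n}\,\Lambda(X).\tag{4}$$
*Moreover, under every product measure, for $t>0$ and $2\le p\le n$,*
$$\mathbb P(|X-\mathbb EX|\ge t)\le2\exp\left(\frac{-ct^2}{w(X)^2H_n}\right),\tag{5}$$
$$\|X-\mathbb EX\|_p\le Cw(X)\sqrt{p\,\min\{p,\log(en/p)\}}.\tag{6}$$

PROOF: Chebyshev's inequality gives $\mathbb P(|X-\mathbb EX|\le\frac32\sigma)>1/2$, so $w\le3\sigma$. Proposition 3.1 and Lemma 2.1 give
$$\|X-\mathbb EX\|_p\le Cpw\tag{7}$$
for all $p\ge2$, and in particular $\sigma\le Cw$.

Under a cube, the signs $\varepsilon_i$ that select the coordinates are orthonormal and centered, and $\mathbb E[X\varepsilon_i]=\Delta_i/2$. Bessel's inequality gives $\Lambda\le2\sigma$. The last inequality in (4) is part of (1).

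We now have $\Lambda\le Cw$. So (1) gives (5), while (2) and (7) together give (6). ∎

In particular, an estimator that works for all independent data needs no boosting of its confidence. Its values may be hypotheses, compared in any metric.

**Corollary 3.1** *Let $F$ be a measurable map from $\Omega$ to a metric space. Suppose that for every product measure $\mu$ there is a point $\theta(\mu)$ with $\mu\big(d(F,\theta(\mu))\le\epsilon\big)>1/2$. Then for every product measure $\mu$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$d(F,\theta(\mu))\le C\epsilon\sqrt{H_n\log(2/\delta)}.$$

PROOF: Fix $\mu$ and let $X=d(F,\theta(\mu))$. Under a cube $Q$, the variable $X$ is within $\epsilon$ of $d(\theta(Q),\theta(\mu))$ with probability above $1/2$. Thus $w(X)\le2\epsilon$, and $X$ is bounded because its differences are. Under $\mu$ we have $X\le\epsilon$ with probability above $1/2$, so $\mathbb EX\le\epsilon+\frac32\sigma(X)\le C\epsilon$. Apply (5). ∎

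## 4 Lower Bounds for Product Measures

Both moment bounds are optimal over their whole range. The examples are discrete versions of two classical ones: a lacunary series, as in the theory of Bloch functions [12], and the logarithm, as in [9].

**Theorem 4.1** *For all $2\le p\le n$ there are nonconstant functions $X,X'$ on $\{-1,1\}^n$ such that, under the uniform measure,*
$$\|X-\mathbb EX\|_p\ge c\Lambda(X)\sqrt{p\log(en/p)},$$
$$\|X'-\mathbb EX'\|_p\ge c\,w(X')\sqrt{p\min\{p,\log(en/p)\}}.$$

PROOF: Both functions have the form $q^{-1/2}\sum_{l=1}^qh(s^{(l)})$, where $s^{(1)},\dots,s^{(q)}$ are the sums of disjoint blocks of $N$ signs. Under a cube the blocks are independent. Each block sum has the form $s=a+s_m$, where $a$ is a constant and $s_m$ is a sum of $m$ fair signs.

*The function $X$.* Take $q=\lfloor p/2\rfloor$, $N=\lfloor n/q\rfloor\ge2$ and $b=\lfloor\log_4(2N)\rfloor$, so that $b\ge c\log(en/p)$. Let
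$$h(s)=\sum_{j=1}^b\sin(\alpha_js),\qquad\alpha_j=2^{-j}.$$
In a block with $m\ge1$ free coordinates, each of them has averaged difference
$$\pm2\sum_j\cos(\alpha_ja)\sin(\alpha_j)\cos^{m-1}(\alpha_j).$$
Since $\cos\alpha\le e^{-\alpha^2/2}$ on $[0,1]$, the Euclidean norm of these $m$ differences is at most $C\sum_j\sqrt m\,\alpha_je^{-m\alpha_j^2/2}\le C$. Hence $\Lambda(X)\le C$.

Under the uniform measure,
$$\mathbb E\sin(\alpha_js)\sin(\alpha_ks)=\tfrac12\left[\cos^N(\alpha_j-\alpha_k)-\cos^N(\alpha_j+\alpha_k)\right].$$
This is nonnegative, and it is at least $(1-e^{-1})/2$ when $j=k$. So $\mathbb Eh^2\ge cb$. The variables $h(s^{(l)})$ are independent and symmetric, so every term in the expansion of their $2q$-th moment is nonnegative. Keeping one term,
$$\mathbb E\Big(\sum_lh(s^{(l)})\Big)^{2q}\ge\frac{(2q)!}{2^q}(\mathbb Eh^2)^q.$$
Thus $\mathbb EX=0$ and $\|X\|_p\ge\|X\|_{2q}\ge c\sqrt{qb}$, as required.

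*The function $X'$.* Let $h(s)=\log(1+|s|)$. We first bound its variance under a cube. Put $\rho=1+|a|+\sqrt m$. Markov's inequality gives $\mathbb P(1+|s|\ge t\rho)\le1/t$.

For the lower tail, $\mathbb P(s_m=v)$ is at most $C/\sqrt{m+1}$, and by unimodality it is also at most $1/(1+|v|)$. So for $|v|\le\rho/2$,
$$\mathbb P(s=v)\le\frac C{1+\sqrt m+|v-a|}\le\frac{2C}\rho.$$
Summing over $v$ gives $\mathbb P(1+|s|\le\rho/t)\le C/t$ for $t\ge2$. Hence $\mathbb E(h-\log\rho)^2\le C$. It follows that $X'$ has bounded variance under every cube, so $w(X')\le C$.

Let $\lambda=\min\{p,\log(en/p)\}$, $N=2\lfloor e^{\lambda-1}\rfloor$ and $q=\max\{1,\lfloor p/2\lambda\rfloor\}$. Then $qN\le n$, $\log N$ is of order $\lambda$, and $q$ is of order $p/\lambda$. Under the uniform measure, $|s|\ge\sqrt N/2$ with probability at least $c$. Therefore
$$\mathbb EX'\ge c\sqrt q\log N\ge c\sqrt{p\lambda}.$$
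But $X'=0$ with probability at least $(N+1)^{-q}\ge e^{-Cp}$. Hence $\|X'-\mathbb EX'\|_p\ge c\sqrt{p\lambda}$. ∎

## 5 Identically Distributed Samples

Now suppose that concentration is known only under the measures $P^n$.

**Definition 5.1** *A statistic $X:\mathcal Z^n\to[0,1]$ is $(\epsilon,\delta)$-concentrated if for every distribution $P$ on $\mathcal Z$ there is a closed interval $J_P$ of length $\epsilon$ with $P^n(X\notin J_P)\le\delta$.*

Such a statistic need not itself be stable. A fixed sample of $n$ distinct points has probability at most $n^{-n}$ under every $P^n$, so $X$ can take any value there. We therefore allow $X$ to be modified, provided that one modification serves all $P$.

**Theorem 5.1** *Let $X$ be $(\epsilon,\delta)$-concentrated and let $2\le k\le n/2$ be an integer. There is a statistic $Y:\mathcal Z^n\to[0,1]$, symmetric if $X$ is, which is uniformly difference-bounded by $1/(k-1)$ and has the following property. For every $P$, with probability at least $1-\delta(en/k)^k$,*
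$$|Y(S)-X(S)|\le\epsilon\qquad\text{and}\qquad\forall i,z,\quad|Y(S)-Y(S^{i,z})|\le\frac\epsilon{k-1}.$$

The last property is strong difference-boundedness in the sense of [10, 16]. The proof uses a minimum over deletions. This device comes from differential privacy, where it underlies the shifted inverse mechanism [6] and its extension to black-box functions [11].

**Lemma 5.1** *Let $\phi(S,T)$ be defined for samples $S$ and index sets $T$ with $|T|\le k$. Assume that it is nonincreasing in $T$ and does not depend on the points indexed by $T$. Put*
$$u_j(S)=\min_{|T|\le j}\phi(S,T),\qquad Y=\frac1{k-1}\sum_{j=1}^{k-1}u_j.$$
*If for a given $S$ all the values $\phi(S,T)$ lie in an interval $J$, then $Y(S)\in J$ and $|Y(S)-Y(S^{i,z})|\le|J|/(k-1)$ for all $i,z$.*

PROOF: Clearly all $u_j(S)$, and hence $Y(S)$, lie in $J$. Let $S'=S^{i,z}$ and $j<k$, and let $T$ attain $u_j(S)$. Then
$$u_{j+1}(S')\le\phi(S',T\cup\{i\})=\phi(S,T\cup\{i\})\le u_j(S).$$
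The same holds with $S$ and $S'$ exchanged. So $u_{j+1}(S)\le u_j(S')\le u_{j-1}(S)$ for $1\le j\le k-1$. Summing over $j$,
$$u_k(S)-u_1(S)\le(k-1)\big(Y(S')-Y(S)\big)\le u_0(S)-u_{k-1}(S).\qquad∎$$

PROOF OF THEOREM 5.1: Fix $z_0\in\mathcal Z$. Let $S^T$ be $S$ with the points indexed by $T$ overwritten by $z_0$. Define $Y$ by Lemma 5.1 with
$$\phi(S,T)=\max\{X(S^{T'}):T'\supseteq T,\ |T'|\le k\}.$$
The lemma with $J=[0,1]$ gives the uniform bound.

Given $P$, let $P'$ draw $z_0$ with probability $k/n$ and draw from $P$ otherwise. A sample from $(P')^n$ has the form $S^T$, where $S\sim P^n$ and $T$ is an independent random set. Since $k/n\le1/2$, each particular $T$ with $|T|\le k$ has probability at least
$$(k/n)^k(1-k/n)^{n-k}\ge(k/en)^k.$$
Concentration under $P'$ therefore gives
$$\sum_{|T|\le k}P^n\big(X(S^T)\notin J_{P'}\big)\le\delta(en/k)^k.$$
Outside an event of this probability, $X(S)$ and all $\phi(S,T)$ lie in $J_{P'}$. Apply the lemma with this interval. ∎

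**Corollary 5.1** *For statistics $X_n:\mathcal Z^n\to[0,1]$ the following are equivalent.*

1. *For every $\epsilon>0$ there is $K>0$ such that $\sup_PP^n(|X_n-\mathbb EX_n|>\epsilon)\le e^{-Kn}$ for all large $n$.*
2. *For every $\epsilon>0$ there are $\lambda,K>0$ and statistics $Y_n:\mathcal Z^n\to[0,1]$, uniformly difference-bounded by $\lambda/n$, such that $\sup_PP^n(|X_n-Y_n|>\epsilon)\le e^{-Kn}$ for all large $n$.*

PROOF: Assume the first statement for $\epsilon/2$. Apply Theorem 5.1 with $k=\lfloor\alpha n\rfloor$, where $0<\alpha\le1/2$ and $\alpha\log(e/\alpha)\le K/2$. Conversely, the second statement gives $|\mathbb EX_n-\mathbb EY_n|\le\epsilon+e^{-Kn}$, and Theorem 2.1 applies to $Y_n$. ∎

If the sample may be doubled, the factor $(en/k)^k$ loses its dependence on $n$. This variant is close to the trade-offs between sample size and privacy in [18].

**Proposition 5.1** *Let $X$ and $k$ be as in Theorem 5.1. There is $Y:\mathcal Z^{2n}\to[0,1]$, uniformly difference-bounded by $1/(k-1)$, with $P^{2n}(Y\notin J_P)\le2\cdot3^k\delta$ for every $P$.*

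PROOF: Let $B=\binom{2n}n$ and $r=\lceil3^{-k}B/2\rceil$. If $|T|\le k$, the number of subsamples of size $n$ avoiding $T$ is at least $B\prod_{j<k}\frac{n-j}{2n-j}\ge3^{-k}B$, and hence at least $2r-1$. Let $\phi(S,T)$ be the $r$-th largest value of $X$ on these subsamples, and apply Lemma 5.1. If fewer than $r$ of all $B$ subsamples give a value outside $J_P$, then every $\phi(S,T)$ lies in $J_P$. By Markov's inequality this fails with probability at most $\delta B/r\le2\cdot3^k\delta$. ∎

## 6 Concentration without Uniform Stability

Theorem 5.1 allows $k$ of order $\log(1/\delta)/\log n$. The factor $\log n$ comes from a union bound, and it disappears when the sample is doubled. Nevertheless it is necessary.

**Theorem 6.1** *Let $n$ be large and $\log n\le\log(1/\delta)\le n^{1/500}$. There is a symmetric $(n^{-1/15},\delta)$-concentrated statistic $X$ on a finite alphabet with the following property. If $Y$ is uniformly difference-bounded by $\beta$ and $P^n(|X-Y|>1/4)\le1/4$ for every $P$, then*
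$$\beta\ge\frac{c\log n}{\log(1/\delta)}.$$

The statistic will read a hidden sign. A typical sample determines the sign, but ceases to do so when a few well-chosen points are deleted. The difficulty is that $X$ must concentrate under *every* distribution. We therefore arrange that any distribution which makes the reading unreliable can be recognized from the sample. The first ingredient is a version of Talagrand's random monotone function [20].

**Lemma 6.1** *Let $m$ be large, $\log m\le L\le m^{1/4}$ and $k=\lceil20L/\log m\rceil$. Let $T$ be a uniformly random subset of $[m]$. There is a nonempty family $\mathcal D$ of subsets of $[m]$, closed under taking subsets, such that $\mathbb P(T\in\mathcal D)\le e^{-2L}$, while with probability at least $0.9$ a member of $\mathcal D$ can be obtained by deleting at most $k$ elements of $T$.*

PROOF: Let $d=\lfloor\sqrt m\rfloor$. Draw $\lfloor2^de^{-3L}\rfloor$ independent uniform tuples in $[m]^d$, and let $\mathcal D$ consist of the sets disjoint from at least one tuple. Put $s=m-2|T|$.

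A tuple misses $T$ with probability $2^{-d}(1+s/m)^d\le2^{-d}e^{ds/m}$. Averaging over $T$ and the tuples gives $\mathbb P(T\in\mathcal D)\le2e^{-3L}$.

With probability at least $0.99$ we have $|s|\le10\sqrt m$. In that case a tuple has exactly $k$ entries in $T$ with probability at least
$$\binom dk2^{-d}(1-10/\sqrt m)^d\ge c\,e^{4L}2^{-d},$$
because $d/k\ge m^{1/5}$. Some tuple then has this property, except with probability $\exp(-ce^L)$. So the averaged probability that the deletion is impossible is at most $0.02$. By Markov's inequality, some choice of tuples meets both requirements. ∎

PROOF OF THEOREM 6.1: Put $L=\log(1/\delta)$ and $m=\lfloor n^{1/100}\rfloor$, and take $\mathcal D$ and $k$ from the lemma. Set
$$g=\left\lceil\big((n/5m)^5/\log2\big)^{1/4}\right\rceil,\qquad D=5mg,\qquad\nu=\frac nD,\qquad\gamma=\frac1{5m}.$$
Then $g\nu^5=\log2+O(1/g)$ and $n^{-1/4}\le\nu\le n^{-1/5}$.

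*The alphabet.* Divide $D$ *positions* into $m$ classes, each consisting of $g$ groups of five positions. For a set $U$ of positions, let $T(U)$ be the set of classes having a whole group inside $U$. Call $U$ *blind* if $T(U)\in\mathcal D$. Subsets of blind sets are blind. Since $[m]\notin\mathcal D$, every blind set omits at least $g=\gamma D$ positions.

A point of $\mathcal Z$ consists of a position $x$ together with a sign for each blind set not containing $x$. Two points *conflict* if they give different signs to some set. For an assignment $\xi$ of signs to all blind sets, let $P_\xi$ choose $x$ uniformly and read the signs from $\xi$. The hidden sign is $\prod_U\xi_U$. This encoding is the secret sharing scheme of [8].

*The statistic.* Let $\psi(p)=1-(1-p)^n$ and
$$A(S)=\frac{D\psi(1/D)-\#\{\text{distinct positions in }S\}}n+\frac{\#\{\text{conflicting pairs in }S\}}{\binom n2}.$$
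Put $\chi(t)=\min\{1,\max\{0,2-n^{1/3}t\}\}$.

To read the signs, discard every sample point that conflicts with more than $\gamma n/4$ sample points. Let $\hat\xi_U$ be the common sign given to $U$ by the remaining points, or $+1$ if they give none or disagree. Define
$$X(S)=\frac12+\frac12\,\chi(A(S))\prod_U\hat\xi_U.$$

*Concentration.* Fix any $P$. Let $p_x$ be the probability of position $x$, and put $\eta=\sum_x(1/D-p_x)_+$. Let $\kappa(z)$ be the probability that a random point conflicts with $z$.

The function $\psi$ is concave, with $\psi''\le-n^2/2$ on $[0,1/D]$. Comparing it with its tangent at $1/D$ and using the Cauchy–Schwarz inequality,
$$D\psi(1/D)-\sum_x\psi(p_x)\ge\frac{n^2}4\sum_x(1/D-p_x)_+^2\ge\frac{n^2\eta^2}{4D}.$$
Therefore
$$\mathbb EA\ge\nu\eta^2/4+\mathbb E_z\kappa(z).\tag{8}$$

The statistic $A$ is uniformly difference-bounded by $3/n$. By Theorem 2.1, $|A-\mathbb EA|\le n^{-2/5}$ except with probability $2\exp(-cn^{1/5})$. On this event $\chi(A)$ is within $n^{-1/15}$ of $\chi(\mathbb EA)$. If $\mathbb EA>3n^{-1/3}$, then $X=1/2$ on this event and concentration is proved.

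So assume $\mathbb EA\le3n^{-1/3}$. By (8), $\eta\le4n^{-1/24}$ and $\mathbb E_z\kappa(z)\le3n^{-1/3}$. It suffices to show that $\hat\xi$ is constant with high probability.

Call $z$ *sound* if $\kappa(z)\le\gamma/3$, and *clean* if $\kappa(z)\le\gamma/5$. Two sound points cannot conflict. Indeed, if they disagreed on $U$, every point with position outside $U$ would conflict with one of them, and such points have mass at least $\gamma-\eta>2\gamma/3$. Hence all sound points agree with one assignment $\xi$, which depends only on $P$.

By Hoeffding's inequality, except with probability $n\exp(-c\gamma^2n)$, all clean sample points are kept and all kept points are sound. In that case $\hat\xi=\xi$ unless the set $W$ of positions of clean sample points is blind.

To bound the chance that $W$ is blind, let $p_x'$ be the mass of clean points at position $x$, and put $t_x=\min\{1,Dp_x'\}$. Points that are not clean have mass at most $15n^{-1/3}/\gamma$. Thus
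$$\sum_x(1-t_x)\le D\tau,\qquad\tau=5n^{-1/24}.$$
Replace the sample size by an independent Poisson variable of mean $n'=n(1-n^{-1/4})$. Except with probability $\exp(-c\sqrt n)$, this only shrinks $W$. Positions now belong to $W$ independently, with probabilities $1-e^{-n'p_x'}\ge t_x\nu(1-\tau)$. In each class, the expected number of groups inside $W$ is therefore at least
$$\nu^5(1-\tau)^5\Big(g-\sum_x(1-t_x)\Big)\ge\log2-O(m\tau).$$
Since $m\tau=o(1/m)$, each class is absent from $T(W)$ with probability at most $\frac12(1+\frac1m)$, independently of the others. As $\mathcal D$ is closed under subsets,
$$\mathbb P(T(W)\in\mathcal D)\le(1+1/m)^me^{-2L}\le e^{1-2L}.$$

For large $n$ the exceptional probabilities sum to less than $\delta=e^{-L}$. So $X$ is $(n^{-1/15},\delta)$-concentrated. Under $P_\xi$ we have $\mathbb EA=0$, and the same argument shows that $X=(1+\prod_U\xi_U)/2$ with probability at least $1-\delta$.

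*Nearby samples with opposite signs.* Let $x_1,\dots,x_n$ be independent uniform positions. We claim that with probability at least $3/4$, some blind set contains all but $80k$ of them.

Replace the sample size by a Poisson variable of mean $n(1+n^{-1/4})$, which is at least $n$ with probability $1-o(1)$. The classes become independent, and each has a fully occupied group with probability $\frac12+O(n^{-1/5})$. The set $T$ of such classes is thus within $o(1)$ of uniform in total variation. With probability at least $0.9-o(1)$ we can choose, as a function of $T$, at most $k$ classes whose deletion puts $T$ in $\mathcal D$.

Delete the sample points in the fully occupied groups of these classes. The remaining positions form a blind set. In one class, the number of points in fully occupied groups has mean at most $5\log2+o(1)$, so its conditional mean given $T$ is at most $8$. By Markov's inequality, more than $80k$ points are deleted with probability at most $0.1$. This proves the claim.

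Choose such a blind set $U$ as a function of $x_1,\dots,x_n$, and take $U=\emptyset$ if there is none. Independently, draw $\xi$ uniformly among assignments with product $+1$. Obtain $\xi'$ by reversing $\xi_U$. Given the positions, $\xi'$ is uniform among assignments with product $-1$, so it too is independent of the positions.

Labelling the positions by $\xi$ and by $\xi'$ gives samples $S$ and $S'$, each distributed as a mixture of i.i.d. laws. They differ only at positions outside $U$. Hence, with probability at least $\frac34-\frac12-2\delta>0$, they differ in at most $80k$ points while $Y(S)\ge3/4$ and $Y(S')\le1/4$. It follows that $\beta\ge1/(160k)\ge c\log n/L$. ∎

**Corollary 6.1** *For a sequence $\delta_n\in(0,1)$, the following are equivalent.*

1. *$\log(1/\delta_n)/\log n\to\infty$.*
2. *Whenever $X_n:\mathcal Z_n^n\to[0,1]$ is $(\epsilon_n,\delta_n)$-concentrated with $\epsilon_n\to0$, there are $Y_n$, uniformly difference-bounded by $o(1)$, such that $X_n-Y_n\to0$ in probability, uniformly in $P$.*

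PROOF: Under the first statement, use Theorem 5.1 with $k=\lfloor\min\{n/2,\ \log(1/\delta_n)/(2\log en)\}\rfloor$. Then $k\to\infty$ and the exceptional probability is at most $\sqrt{\delta_n}$. Otherwise $\delta_n\ge n^{-a}$ along a subsequence, for some $a\ge1$. Theorem 6.1 with $\delta=n^{-a}$ then forces $\beta\ge c/a$. ∎

## 7 Generalization

As in [16], let $f_S:\mathcal Z\to[0,1]$ be the loss of a symmetric algorithm trained on $S=(z_1,\dots,z_n)$. Its empirical and expected errors are
$$\hat R(S)=\frac1n\sum_if_S(z_i),\qquad R(S)=\mathbb E_{z\sim P}f_S(z).$$
Its CV-pseudostability is $\beta_{ps}=|\mathbb E_{S,z}(f_S(z)-f_{S^{i,z}}(z))|$, which equals $|\mathbb E_S(R-\hat R)|$. The two error stability conditions of [16] can now be replaced by pseudostability conditions.

**Proposition 7.1** *If $\hat R$ is $\beta_{emp}$-pseudostable and $R$ is $\beta_{exp}$-pseudostable, then with probability at least $1-\delta$ over $S\sim P^n$,*
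$$|R(S)-\hat R(S)|\le\beta_{ps}+(\beta_{emp}+\beta_{exp})\sqrt{2nH_n\log(2/\delta)}.$$
*Conversely, suppose that one of the errors minus its mean tends to zero in probability, uniformly over all product laws of the training set. Then that error is $o(n^{-1/2})$-pseudostable.*

PROOF: The functional $\Lambda$ is a seminorm, so the bound follows from (1) applied to $R-\hat R$. For the converse, the width of the error tends to zero, and $\Lambda\le Cw$ by (4). ∎

For i.i.d. training sets, one stable statistic follows both errors.

**Proposition 7.2** *Suppose that for every $P$, with probability at least $1-\delta$, both errors lie in an interval $J_P$ of length $\epsilon$. Then $\beta_{ps}\le\epsilon+\delta$. Moreover, for each integer $2\le k\le n/2$ there is a statistic $Y$, not depending on $P$ and uniformly difference-bounded by $1/(k-1)$, which is within $2\epsilon$ of both errors with probability at least $1-2\delta(en/k)^k$.*

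PROOF: We have $|R-\hat R|\le\epsilon$ with probability at least $1-\delta$, and $|R-\hat R|\le1$ always. This bounds $\beta_{ps}$. For the rest, apply Theorem 5.1 to $\hat R$. ∎

## 8 Remarks

The weaker requirement sought in Section 4 of [16] exists. For concentration under all independent data, pseudostability at rate $o(n^{-1/2})$ is necessary and at rate $o((n\log n)^{-1/2})$ is sufficient. For i.i.d. data at exponential confidence, McDiarmid's own condition is necessary, up to approximation. These results characterize concentration of the errors. They do not cover an algorithm that generalizes while its two errors fluctuate together.

Earlier self-improvement theorems for concentration, such as [7], fix the measure and range over all Lipschitz functions. Theorem 3.1 instead fixes the function and ranges over the measures, with no metric or convexity assumption.

Theorem 6.1 uses a very large alphabet and assumes $\log(1/\delta)\le n^{1/500}$. We do not know the optimal stability for small alphabets, or whether the logarithmic loss in Theorem 5.1 is needed for much smaller $\delta$.

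## References

[1] K. Abou-Moustafa and C. Szepesvári. An exponential Efron–Stein inequality for $L_q$ stable learning rules. *Algorithmic Learning Theory*, 2019.

[2] N. Alon, J. H. Kim, and J. Spencer. Nearly perfect matchings in regular simple hypergraphs. *Israel Journal of Mathematics*, 100, 1997.

[3] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *Annals of Probability*, 33:514–560, 2005.

[4] R. Combes. An extension of McDiarmid's inequality. arXiv:1511.05240, 2015.

[5] R. Eldan, G. Kindler, N. Lifshitz, and D. Minzer. Isoperimetric inequalities made simpler. Preprint, 2022.

[6] J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *ACM CCS*, 2022.

[7] N. Gozlan, C. Roberto, and P.-M. Samson. From dimension free concentration to the Poincaré inequality. *Calculus of Variations and Partial Differential Equations*, 52, 2015.

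[8] M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

[9] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, 14, 1961.

[10] S. Kutin. Extensions to McDiarmid's inequality when differences are bounded with high probability. Technical report TR-2002-04, University of Chicago, 2002.

[11] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. *ACM STOC*, 2025.

[12] N. G. Makarov. On the distortion of boundary sets under conformal mappings. *Proceedings of the London Mathematical Society*, 51, 1985.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[14] S. Mukherjee, P. Niyogi, T. Poggio, and R. Rifkin. Statistical learning: Stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. CBCL Paper 223, MIT, revised January 2004.

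[15] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[16] A. Rakhlin, S. Mukherjee, and T. Poggio. On stability and concentration of measure. CBCL Paper 239, MIT, 2004.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

[18] G. F. Steinke and T. Steinke. Privately estimating black-box statistics. Preprint, 2025.

[19] J.-O. Strömberg. Bounded mean oscillation with Orlicz norms and duality of Hardy spaces. *Indiana University Mathematics Journal*, 28, 1979.

[20] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.
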